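# Priority Sampling of Adaptive Traffic Needs Exactly ⌈2√k⌉ + 1 Extra Slots

Claude

*Autonomous unpublished manuscript*

Abstract— **Priority sampling keeps $m$ records from a stream of flows and gives unbiased, uncorrelated estimates of their sizes. Its inventors first conjectured that $k+\lceil 2\sqrt k\rceil$ slots would give the variance guarantee of threshold sampling with $k$ expected samples. Szegedy later proved that, for the summed variance on fixed traffic, $k+1$ slots are enough.**

**We show that the square root returns when the flow sizes, or the end of the measurement window, may depend on the sample reported so far. We compare the expected sum of squared errors with the expected optimal variance of $k$ samples on the traffic that actually occurred. For $s=m-k\ge2$, the worst-case ratio is exactly $s/(s-1)$ if $s\le\sqrt m$, and $k/(\sqrt m-1)^2$ otherwise. Priority sampling matches the optimum if and only if $m\ge k+\lceil2\sqrt k\rceil+1$.**

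**We also prove lower bounds for other samplers whose errors remain unbiased and uncorrelated in this setting. If the estimated total never decreases, at least the same number of slots is needed. If the estimates are only required to be nonnegative, at least $\sqrt k/17$ extra slots are needed. Both bounds use identical flows, with only the end of the window chosen adaptively.**

## I. Introduction

### A. Background

A collector of flow records can usually keep only a few of them. From these it must estimate the usage of traffic classes that are specified later. Threshold sampling [12] selects a flow of size $x$ with probability $p_z(x)=\min\{1,x/z\}$ and reports it with size $\max\{x,z\}$. For a given expected number of samples, this minimizes the sum of the variances. The actual number of samples is random.

Duffield, Lund and Thorup [11] gave a version with a hard limit, now called *priority sampling*. Flow $i$ receives the priority $z_i=x_i/\omega_i$, where the $\omega_i$ are independent and uniform on $(0,1]$. The $m$ flows of highest priority are kept, and the next highest priority serves as the threshold. The estimates are unbiased, and for $m\ge2$ they are uncorrelated. The variance for any traffic class can therefore be estimated by adding one term per sampled flow.

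How many slots does the hard limit cost? Conjecture 1 of [11] proposed a surplus of $\lceil2\sqrt k\rceil$ over an expected sample size of $k$. For the summed variance, the same authors later conjectured that one extra slot suffices [13], and Szegedy proved this [16].

### B. Motivation

These comparisons fix the traffic before any random numbers are drawn. A measurement system, however, often acts on its own output. An operator may extend a window because usage looks high, or throttle a customer because of an estimate. An attacker may react to what has been reported. The emergency control for threshold sampling in [11, Sec. VI-C] is itself a rule that ends a window according to the sample.

Such feedback does not bias priority sampling, and the online variance estimator remains unbiased too. The question is whether the rule for dimensioning the buffer remains valid. We find that it does not, and we determine its replacement.

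### C. Contribution and Outline

Section II defines the model. A source sees the sample and the estimates after every arrival, but not the priorities of retained flows or future random numbers. We compare the expected sum of squared errors with the expectation of the optimal $k$-sample variance on the realized sizes.

Section III bounds the error of priority sampling for every such source. One consequence concerns the total usage $X$. On fixed traffic, its root mean square error is at most $X/\sqrt{m-1}$ [16]. On adaptive traffic the bound becomes $(\mathsf E X^2)^{1/2}/(\sqrt m-1)$.

Section IV contains the main lower bounds. They concern samplers whose errors are unbiased and uncorrelated for every source.

- If the estimated total never decreases, the constant $1/(\sqrt m-1)$ cannot be improved, for any $m\ge2$.
- We obtain the exact competitive ratio of priority sampling for all $m\ge k+2$. The surplus needed for ratio at most 1 is $\lceil2\sqrt k\rceil+1$, one more than the figure proposed in [11].
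- If the estimates are nonnegative but otherwise arbitrary, a surplus of order $\sqrt k$ is still necessary.

The conjecture in [11] concerns fixed traffic, and these results do not refute it. They identify a setting in which both its order and its constant 2 are right.

Section V shows that the loss is due to the requirement of zero covariance. It also shows why we sum over flows: no unbiased sampler can meet the flow-by-flow form of the conjecture on adaptive traffic. Section VI discusses related work, and Section VII concludes. Most proofs are in Section VIII.

## II. Adaptive Sources and Unbiased Estimation

### A. Sources and Samplers

A *sampler with $m$ slots* receives flows one at a time. After flow $t$ it publishes estimates $\hat x_i(t)$, $i\le t$, of which at most $m$ are nonzero. It may publish other information, and we do not limit its computation or auxiliary memory. It has no advance knowledge of the stream or its length.

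At step $t$, a *source* either closes the window or offers a new flow with size $x_t>0$ and key $c_t$. This choice is $\mathcal F_{t-1}$-measurable, where $\mathcal F_t$ is generated by the source's private randomness and everything published up to step $t$. Each source has a finite bound on its sizes and on the number $T$ of flows that it offers. These bounds may differ between sources.

Write $e_i(t)=\hat x_i(t)-x_i$, with $e_i(t)=0$ before flow $i$ arrives. All processes are frozen at $T$, and we omit the time argument for final values. Put

$$X=\sum_i x_i,\qquad \hat X_t=\sum_i\hat x_i(t),\qquad \Delta_t=\sum_i e_i(t).$$

The actual and estimated usage of key $c$ are $X(c)$ and $\hat X(c)$. Our measure of error is

$$L=\mathsf E\sum_i e_i^2 .$$

We write $\|Y\|=(\mathsf EY^2)^{1/2}$ and $y^+=\max\{y,0\}$.

We use the following terms for a sampler that has the stated property for every source.

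- *Unbiased:* $\mathsf Ee_i=0$ for all $i$.
- *Uncorrelated:* it is unbiased, the $e_i$ are square integrable, and $\mathsf E[e_ie_j]=0$ for $i\ne j$.
- *Nonnegative:* all estimates are nonnegative.
- *Monotone:* the estimated total $\hat X_t$ never decreases.

### B. Priority Sampling

Let $\tau_t$ be the $(m+1)^{\rm st}$ largest of $z_1,\dots,z_t$, with $\tau_t=0$ for $t\le m$. Priority sampling publishes $\hat x_i(t)=\max\{x_i,\tau_t\}$ for the retained flows and $0$ for the others. We also let it publish $\tau_t$ and the priorities of discarded flows.

**Theorem 1:** (i) For $m\ge2$, priority sampling is uncorrelated, nonnegative and monotone.

(ii) For any uncorrelated sampler and any source, $e_i(t)$ and $e_i(t)e_j(t)$, $i\neq j$, are martingales. Moreover,

$$L=\mathsf E\Delta^2=\mathsf E\sum_c\big(\hat X(c)-X(c)\big)^2=\mathsf E\sum_i(\hat x_i^2-x_i^2), \tag{1}$$

and for each fixed key $c$,

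$$\mathsf E\big(\hat X(c)-X(c)\big)^2=\mathsf E\sum_{i:\,c_i=c}\hat x_ie_i. \tag{2}$$

Remarks:

- The martingale property of priority sampling is essentially due to Ahmed et al. [1]. We prove it for our filtration for completeness.
- By (1), $L$ is also the summed error over keys, however the source assigns them.
- For a flow retained by priority sampling, $\hat x_ie_i=\tau(\tau-x_i)^+$. Thus (2) says that the variance estimator of [11] stays unbiased.
- The proof shows that retained priorities may be redrawn as $\hat x_i/\omega$ at each arrival without changing the law of the published process. In that implementation, the source may read the entire state between arrivals.

### C. The Benchmark

For real $k>0$ and the realized sizes, let

$$V_k=\min\Big\{\sum_i x_i^2\,(1/p_i-1)\ :\ 0<p_i\le1,\ \sum_ip_i\le k\Big\}. \tag{3}$$

An unbiased estimate of $x_i$ that is nonzero with probability $p_i$ has variance at least $x_i^2(1/p_i-1)$. So $V_k$ is the least summed variance attainable with $k$ expected samples when the sizes are known beforehand.

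Threshold sampling attains this minimum [12]. If $z_*(k)$ solves $\sum_ip_z(x_i)=k$, with $z_*(k)=0$ for $T\le k$, then

$$V_k=\sum_ix_i\big(z_*(k)-x_i\big)^+\le Xz_*(k)\le X^2/k. \tag{4}$$

The *competitive ratio* $\rho(m,k)$ of a sampler is the least $\rho$ such that $L\le\rho\,\mathsf EV_k$ for every source. It is infinite if there is no such $\rho$. Szegedy's theorem states that, on fixed traffic, priority sampling has $L\le V_k$ when $m=k+1$.

## III. The Error of Priority Sampling

**Theorem 2:** Consider priority sampling with $m\ge2$ slots and any source.

(i) For real $k>0$ and $1<r\le m-k$,

$$L\le\frac r{r-1}\cdot\frac k{m-r}\;\mathsf EV_k .$$

(ii) $\|\hat X-X\|\le\|X\|/(\sqrt m-1)$.

(iii) Put $\bar z=\|X\|/(m-\sqrt m)$. For each fixed key $c$,

$$\|\hat X(c)-X(c)\|\le\sqrt{\bar z\,\|X(c)\|}+\bar z .$$

The proof does not use the distribution of the threshold. On every sample path, the excess over the benchmark is controlled by the error in the total. Zero covariance then turns this into an inequality for $L$ in terms of itself.

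PROOF OF THEOREM 2: (i) For $z\ge0$, define

$$\phi_z(x)=\min_{0<p\le1}\big\{x^2(1/p-1)+z^2p\big\}=\begin{cases}2zx-x^2,&x\le z,\\ z^2,&x>z.\end{cases}$$

By (3), $\sum_i\phi_z(x_i)\le V_{m-r}+(m-r)z^2$ for all $z\ge 0$.

Let $\chi_i$ indicate that flow $i$ is retained. A flow either has $\hat x_i=x_i>\tau$, or has $x_i\le\tau$ and $\hat x_i=\tau\chi_i$. In each case,

$$\hat x_i^2-x_i^2=\phi_\tau(x_i)+2\tau e_i-\tau^2\chi_i .$$

Exactly $m$ flows are retained unless $\tau=0$. Summing gives

$$\sum_i(\hat x_i^2-x_i^2)\le V_{m-r}+2\tau\Delta-r\tau^2\le V_{m-r}+\Delta^2/r .$$

By (1), $L\le\mathsf EV_{m-r}+L/r$. Since $L$ is finite, $L\le\frac r{r-1}\mathsf EV_{m-r}$.

Let $a=(m-r)/k\ge1$. If $(p_i)$ is feasible for $V_k$, then $p_i'=\min\{1,ap_i\}$ is feasible for $V_{m-r}$, and $1/p_i'-1\le(1/p_i-1)/a$. Hence $V_{m-r}\le V_k/a$, which proves (i).

(ii) Take $r=\sqrt m$ and $k=m-\sqrt m$ in (i), and use (1) and (4).

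(iii) Since $m\tau\le\hat X$, part (ii) gives $\|\tau\|\le\bar z$. Also $\hat x_ie_i\le\tau\hat x_i$. With $y=\|\hat X(c)-X(c)\|$, equation (2) yields

$$y^2\le\mathsf E[\tau\hat X(c)]\le\bar z\,(\|X(c)\|+y),$$

and the claim follows. ∎

## IV. Lower Bounds

### A. Identical Flow Sizes

Feed a sampler an infinite stream of flows of size 1. A *closing rule* is a bounded stopping time $T$ for this stream, and each closing rule defines a source. Let $\lambda$ be the least constant such that

$$L\le\lambda\,\mathsf ET^2\quad\text{for every closing rule.}$$

Here $X=T$, so (4) gives

$$\rho(m,k)\ge k\lambda. \tag{5}$$

Put $A_t=\sum_i\hat x_i(t)^2$. At most $m$ estimates are nonzero, so the Cauchy–Schwarz inequality gives

$$A_t\ge(t+\Delta_t)^2/m. \tag{6}$$

For an uncorrelated sampler, (1) reads $\mathsf E\Delta_T^2=\mathsf EA_T-\mathsf ET$. Therefore

$$(m-1)\,\mathsf E\Delta_T^2\ \ge\ \mathsf ET^2+2\,\mathsf E[T\Delta_T]-m\,\mathsf ET. \tag{7}$$

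Priority sampling attains equality when $T\ge m$. For a constant $T$ the middle term on the right vanishes, and we recover the variance computed in [11, Sec. V-E]. A closing rule can make that term positive.

*Example.* Inspect priority sampling once, at a time $t>m$. Close the window if $\Delta_t\le0$, and otherwise continue to $2t$. Then $\mathsf E[T\Delta_T]=t\,\mathsf E\Delta_t^+$.

The variable $1/\tau_t$ has density $(t-m)\binom tm u^m(1-u)^{t-m-1}$. Its product with $m/u-t$ is the derivative of $(t-m)\binom tm u^m(1-u)^{t-m}$. Integrating up to $u=m/t$ gives

$$\lim_{t\to\infty}\frac{\mathsf E\Delta_t^+}{t}=\beta_m:=\frac{m^me^{-m}}{m!}\sim\frac1{\sqrt{2\pi m}} .$$

Since $T\le2t$, we get $\lambda\ge(1+\beta_m/2)/(m-1)$. A single inspection therefore already costs order $\sqrt m$ slots.

### B. Monotone Samplers

**Theorem 3:** Every monotone uncorrelated sampler with $m\ge2$ slots has

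$$\lambda\ge\frac1{(\sqrt m-1)^2},\qquad\text{and hence}\qquad\rho(m,k)\ge\frac k{(\sqrt m-1)^2}.$$

By Theorem 2(ii), priority sampling attains this value of $\lambda$.

The closing rule in the proof keeps the window open while $\Delta_t$ stays above a line of slope $\gamma$. If $\gamma<1/(\sqrt m-1)$, inequality (7) forces the crossing time to have infinite second moment. Long windows with relative error at least about $\gamma$ then dominate both expectations.

### C. The Exact Ratio for Priority Sampling

When the surplus is small, the source does better by first occupying some slots with very large flows. This accounts for the first case below.

**Theorem 4:** Consider priority sampling with integers $m>k\ge1$, and let $s=m-k$.

(i) If $s\ge2$, then

$$\rho(m,k)=\begin{cases}\dfrac s{s-1},&s\le\sqrt m,\\[2ex] \dfrac k{(\sqrt m-1)^2},&s\ge\sqrt m.\end{cases}$$

(ii) If $s=1$, then $\rho(m,k)\ge3+2\sqrt2$.

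(iii) $\rho(m,k)\le1$ if and only if $m\ge k+\lceil2\sqrt k\rceil+1$.

Remarks:

- To match $k=100$, fixed traffic needs 101 slots and adaptive traffic needs 121. With 102 slots, the ratio is exactly 2.
- When $s\ge\sqrt m$, Theorem 3 shows that no monotone uncorrelated sampler has a smaller ratio.
- Summing the bound in Conjecture 1 of [11] over flows gives the benchmark $Xz_*(k)$. By (4), part (iii) holds for that benchmark as well, because Theorem 3 compares $L$ with $\mathsf ET^2$.

### D. All Nonnegative Samplers

A sampler might try to evade Theorem 3 by keeping its total nearly exact most of the time, and occasionally lowering it by a large amount. It would then jump far past the line used in that proof. The next result shows that this can save at most a constant factor in the surplus.

**Theorem 5:** Every nonnegative uncorrelated sampler with $m$ slots has

$$\lambda\ge\frac1m\Big(1+\frac1{16\sqrt m}\Big).$$

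In particular, for $k\ge1$, $\rho(m,k)\le1$ requires $m\ge k+\sqrt k/17$.

The proof isolates a part of the error that cannot make large downward jumps. We cut the stream into short blocks and record the error of each block at the moment it ends. Nonnegativity bounds these errors from below, and the slot limit gives them substantial variance. Zero covariance prevents the sampler from cancelling them against older flows. The source then makes the window length a linear function of their sum.

## V. Scope of the Results

### A. The Role of Zero Covariance

The VarOpt sampler [5], [6] is nonnegative and monotone, but allows negative covariances. Each of its steps is conditionally unbiased, so the identity $L=\mathsf E\sum_i(\hat x_i^2-x_i^2)$ holds for it too.

With $k$ slots, VarOpt keeps all flows larger than $z_*(k)$ and gives every other retained flow the estimate $z_*(k)$ [6]. Hence $\sum_i(\hat x_i^2-x_i^2)=V_k$ on every path, and its ratio is 1 with no surplus.

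Thus, among nonnegative samplers, zero covariance costs one slot on fixed traffic and $\Theta(\sqrt k)$ slots on adaptive traffic.

### B. Individual Flows

Conjecture 1 of [11] bounds the variance of each flow by $x_iz_*(k)$. On unit flows, an adaptive version would imply $\mathsf Ee_i^2\le\mathsf ET/k$. No finite buffer achieves this, even up to a constant factor.

**Theorem 6:** For every unbiased sampler with $m$ slots and every $K>0$, there are a flow $i$ and a closing rule $T$ with $\mathsf Ee_i^2>K\,\mathsf ET$.

## VI. Related Work

The selection rule of priority sampling also appears in Ohlsson's sequential Poisson sampling [14]. The estimator, its product identity and its variance estimator come from [11], [13]. Szegedy [16] proved near-optimality on fixed inputs, including the bound $X^2/(m-1)$ conjectured in [2]. Daliri et al. [9] gave a short proof of the latter bound, using unbiasedness of the total to control the threshold. Our Theorem 2 is in a similar spirit, but uses the second moment of the total. The function $\phi_z$ is the minimized cost from [12].

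Ahmed et al. [1] introduced a martingale analysis of priority sampling with weights that depend on the current sample. Ting [17] gave general conditions under which adaptive thresholds can be treated as fixed, and used the conditional law of retained priorities that appears in our proof of Theorem 1. These works establish unbiasedness and variance estimation. To our knowledge, the competitive ratio on adaptive inputs and the lower bounds of Section IV are new.

Ben-Eliezer and Yogev [3] studied uniform sampling against an adversary who sees the sample. They bound the sample size needed to approximate a set system, and the survey [18] covers subsequent work. Cohen et al. [8] bias sampling sketches by reinserting or resetting keys. In our model each flow is offered once, and no bias arises. Cohen et al. [7] bound the cost of adaptivity for a clustering sketch by comparing an adaptive run with a replay of its input.

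The closing rule of Theorem 3 is modelled on the square root boundaries for Brownian motion studied by Breiman [4] and Shepp [15]. Davis [10] used such boundaries to obtain sharp martingale inequalities. The variance of $\Delta_t$ grows like $t^2$, so a straight line here corresponds to a square root boundary there. Our proofs do not use those results.

## VII. Summary and Conclusions

When traffic or window length depends on the sample, priority sampling keeps its unbiasedness and its variance estimator, but needs a larger buffer. The dimensioning rule $m\ge k+1$ becomes $\sqrt m\ge\sqrt k+1$. No monotone uncorrelated sampler improves on this rule, and no nonnegative uncorrelated sampler improves the order of the surplus.

Three questions remain open. We have only a lower bound on the ratio of priority sampling at $m=k+1$. For nonnegative uncorrelated samplers that need not be monotone, we place the best coefficient of $\sqrt k$ only between $1/17$ and $2$. Finally, we do not know whether Theorem 5 holds when negative estimates are allowed.

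## VIII. Proofs of Theorems

PROOF OF THEOREM 1: (i) Nonnegativity is clear. If the source offers at most $n$ flows, of size at most $B$, then $\mathsf P[\tau>y]\le\binom n{m+1}(B/y)^{m+1}$. So the estimates are square integrable for $m\ge2$.

We show by induction that, given $\mathcal F_t$, the retained priorities are independent, with $\mathsf P[z_i>z\mid\mathcal F_t]=p_z(\hat x_i(t))$.

Suppose flow $t$ is offered. Put $b_i=\hat x_i(t-1)$ for $i<t$, and $b_t=x_t$. Let $S$ consist of flow $t$ and the previously retained flows. Given $\mathcal F_{t-1}$, the priorities in $S$ are independent, with tails $p_z(b_i)$. If $|S|\le m$, nothing is discarded and $\hat x_i(t)=b_i$.

Otherwise, let $\zeta$ be the least priority in $S$, so that $\tau_t=\max\{\tau_{t-1},\zeta\}$. Each survivor has estimate $\max\{b_i,\zeta\}$. This includes flow $t$, because if it survives then $\zeta\ge\tau_{t-1}$. Given $\zeta$ and the identity of the discarded flow, the other priorities are independent and conditioned to exceed $\zeta$. Their tails are $p_z(\max\{b_i,\zeta\})$, which completes the induction.

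Estimates of survivors do not decrease. If an old flow $j$ is discarded, the new flow has estimate at least $\zeta=z_j\ge b_j$. Hence the sampler is monotone.

Now let $|S|=m+1$ and $J\subset S$, with $1\le|J|\le2$. Following [13], let $\zeta_J$ be the least priority in $S\setminus J$. All of $J$ survives exactly when its priorities all exceed $\zeta_J$, and then $\zeta=\zeta_J$. Thus

$$\mathsf E\Big[\prod_{i\in J}\hat x_i(t)\,\Big|\,\mathcal F_{t-1},\zeta_J\Big]=\prod_{i\in J}p_{\zeta_J}(b_i)\max\{b_i,\zeta_J\}=\prod_{i\in J}b_i .$$

If $J$ contains a flow discarded earlier, both $\prod_J\hat x_i(t)$ and $\prod_Jb_i$ vanish. Since $b_i-x_i=e_i(t-1)$, expanding the products shows that $e_i(t)$ and $e_i(t)e_j(t)$ are martingales starting at 0.

(ii) Closing a source early, at any stopping time, gives another source. So $e_i$ and $e_ie_j$ have mean zero at every bounded stopping time, and are therefore martingales.

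For $i<j$, the processes $e_j(t)$ and $e_i(t)e_j(t)$ vanish at time $j-1$. Their final values are thus orthogonal to every bounded $\mathcal F_{j-1}$-measurable variable. Such variables include $x_j$ and the indicators of $\{c_j=c\}$, $\{c_i=c_j\}$ and $\{c_i=c_j=c\}$, all taken as zero if flow $j$ is not offered. Expanding the squares, and using $\hat x_j^2-x_j^2=e_j^2+2x_je_j$ and $\hat x_je_j=e_j^2+x_je_j$, gives (1) and (2). ∎

PROOF OF THEOREM 3: We may assume $\lambda<\infty$. Fix $0<\gamma<1/(\sqrt m-1)$. Then

$$\delta:=1+2\gamma-(m-1)\gamma^2>0,$$

because the roots of this quadratic are $1/(\sqrt m-1)$ and $-1/(\sqrt m+1)$. Put $\kappa=1+\gamma$, and choose $b>m$ so large that

$$b(b-m)>\max_{v\in\mathbb R}\Big\{-\delta v^2+2\kappa\big((m-1)\gamma+1\big)v+(m-1)\kappa^2\Big\}. \tag{8}$$

Let

$$Y_t=\Delta_t-\gamma(t-b),\qquad\sigma=\inf\{t:Y_t\le0\}.$$

We have $Y_0>0$. By monotonicity, $Y$ falls by at most $\kappa$ in one step. Hence

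$$Y_{\sigma\wedge n}\ge-\kappa\quad\text{for all }n. \tag{9}$$

(i) *The crossing time has infinite second moment.* Suppose instead that $\mathsf E\sigma^2<\infty$. Let $\mu$ and $v$ be the mean and standard deviation of $\sigma$.

By (1), $\mathsf E\Delta_{\sigma\wedge n}^2\le\lambda\,\mathsf E\sigma^2$. The martingale $\Delta_{\sigma\wedge n}$ is therefore bounded in $L^2$, and converges in $L^2$ to $\Delta_\sigma$. Also $\sigma\wedge n\to\sigma$ in $L^2$. It follows that $\mathsf E\Delta_\sigma=0$, and that (7) holds with $T=\sigma$.

Now $\Delta_\sigma=\gamma(\sigma-b)+Y_\sigma$, with $-\kappa\le Y_\sigma\le0$. Taking means gives $\mu\ge b$. Subtracting means gives $\Delta_\sigma=\gamma(\sigma-\mu)+\eta$, with $|\eta|\le\kappa$. Consequently,

$$\mathsf E\Delta_\sigma^2\le(\gamma v+\kappa)^2,\qquad \mathsf E[\sigma\Delta_\sigma]=\mathsf E[(\sigma-\mu)\Delta_\sigma]\ge\gamma v^2-\kappa v .$$

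Substituting these in (7) gives

$$\mu(\mu-m)\le-\delta v^2+2\kappa\big((m-1)\gamma+1\big)v+(m-1)\kappa^2 .$$

Since $\mu\ge b>m$, this contradicts (8).

(ii) *Truncation.* Use the closing rules $T=\sigma\wedge n$. By (i), $\|T\|\to\infty$ as $n\to\infty$. By (9), $\gamma T\le|\Delta_T|+\gamma b+\kappa$, so

$$\gamma\|T\|\le\sqrt L+\gamma b+\kappa .$$

Hence $\liminf_n L/\mathsf ET^2\ge\gamma^2$. Let $\gamma$ increase to $1/(\sqrt m-1)$, and apply (5). ∎

PROOF OF THEOREM 4: We first show that, for every integer $0\le h<k$,

$$\rho(m,k)\ge\frac{k-h}{(\sqrt{m-h}-1)^2}. \tag{10}$$

Take a closing rule $T\le n$ from the proof of Theorem 3, for priority sampling with $m-h\ge2$ slots. Let $L'$ be its error. This rule depends only on the sequence of thresholds.

Against the sampler with $m$ slots, offer $h$ flows of size $B$ and then unit flows. Apply the same rule to the thresholds seen after each unit flow. Let $T_B\le n$ be the number of unit flows offered.

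Couple the two runs by giving the unit flows the same priorities. Let $G_B$ be the event that all $n$ of these priorities are below $B$. On $G_B$, the large flows occupy $h$ slots throughout. The two runs then have the same thresholds, the same number of unit flows and the same estimates for them. As $B\to\infty$, the events $G_B$ increase to an event of probability 1. So the error in the padded run has limit inferior at least $L'$.

Giving the large flows probability 1 in (3) shows that $V_k\le T_B^2/(k-h)$. By bounded convergence, $\mathsf ET_B^2\to\mathsf ET^2$. Therefore

$$L'\le\rho(m,k)\,\frac{\mathsf ET^2}{k-h}.$$

The supremum of $L'/\mathsf ET^2$ over these rules is at least $(\sqrt{m-h}-1)^{-2}$. This proves (10).

(i) The upper bounds are Theorem 2(i) with $r=\min\{s,\sqrt m\}$. For $s\ge\sqrt m$, the lower bound is (10) with $h=0$. For $s\le\sqrt m$, take $h=m-s^2$. Then $k-h=s(s-1)>0$, and (10) gives $s/(s-1)$.

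(ii) Take $h=k-1$ in (10).

(iii) The stated condition is equivalent to $k\le(\sqrt m-1)^2$. It is necessary by (10) with $h=0$. If it holds, then $m\ge4$ and $s\ge2\sqrt m-1\ge\sqrt m$, so it is sufficient by (i). ∎

PROOF OF THEOREM 5: Put $\varepsilon=1/(16\sqrt m)$, and suppose that $\lambda<(1+\varepsilon)/m$. Let $\ell$ be an integer so large that $\lambda+1/\ell\le(1+\varepsilon)/m$. For every closing rule with $T\ge\ell$,

$$\mathsf EA_T=L+\mathsf ET\le\frac{1+\varepsilon}m\,\mathsf ET^2. \tag{11}$$

Together with (6), this gives

$$2\,\mathsf E[T\Delta_T]\le\varepsilon\,\mathsf ET^2. \tag{12}$$

Set

$$N=\lceil4\sqrt m\rceil,\qquad t=N\ell,\qquad u=t/\sqrt m .$$

Then $\ell\le u/4$ and $\varepsilon N\le5/16$. Below, $m$ is fixed and $\ell\to\infty$.

(i) *Block errors.* For $1\le j\le N$, let $B_j=\{(j-1)\ell+1,\dots,j\ell\}$ and

$$\xi_j=\sum_{i\in B_j}e_i(j\ell).$$

By nonnegativity, $\xi_j\ge-\ell$. Define $I_0=0$ and

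$$G_j=\{I_{j-1}>-u\},\qquad I_j=I_{j-1}+\mathbf 1_{G_j}\xi_j .$$

Since $G_j\in\mathcal F_{(j-1)\ell}$, Theorem 1(ii) shows that $(I_j)$ is a martingale. It is frozen once it is at or below $-u$. Write $I=I_N$ and $w=\mathsf EI^2/u^2$. Then

$$I\ge-u-\ell\ge-\tfrac54u,\qquad\mathsf P[G_j]\ge1-\mathsf P[I\le-u]\ge1-w. \tag{13}$$

For $i\in B_j$ and any $i'\ne i$, the martingale $e_ie_{i'}$ vanishes at time $(j-1)\ell$. So its value at time $j\ell$ has mean zero on $G_j$. Using also that $\Delta$ is a martingale, we get

$$\mathsf E[\mathbf 1_{G_j}\xi_j\Delta_t]=\mathsf E[\mathbf 1_{G_j}\xi_j\Delta_{j\ell}]=\mathsf E\Big[\mathbf 1_{G_j}\sum_{i\in B_j}e_i(j\ell)^2\Big]=\mathsf E[\mathbf 1_{G_j}\xi_j^2]. \tag{14}$$

Summing over $j$ gives

$$\mathsf E[I\Delta_t]=\mathsf EI^2=wu^2. \tag{15}$$

In particular $\|I\|\le\|\Delta_t\|\le\sqrt\lambda\,t$, so $w\le m\lambda<2$.

(ii) *A lower bound on $w$.* Fix $j$. Write $a_i=\hat x_i(j\ell)$ and $\theta=j\ell/m$. At most $m$ of the $a_i$ are nonzero, and their sum has mean $m\theta$. By (11) with $T=j\ell$,

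$$\mathsf E\sum_{i:\,a_i\ne0}(a_i-\theta)^2\le(1+\varepsilon)m\theta^2-2m\theta^2+m\theta^2=\varepsilon m\theta^2 .$$

Since $(2a-\theta)^2\ge0$, we have

$$3a^2\ge2\theta a-(a-\theta)^2\,\mathbf 1_{\{a\ne0\}}$$

for all $a$. Also $\mathsf E[\mathbf 1_{G_j}a_i]=\mathsf P[G_j]$ for $i\in B_j$. Hence (13) and (14) give

$$\begin{aligned}\mathsf E[\mathbf 1_{G_j}\xi_j^2]&\ge\mathsf E\Big[\mathbf 1_{G_j}\sum_{i\in B_j}a_i^2\Big]-\ell\\ &\ge\tfrac23\,\theta\ell\,\mathsf P[G_j]-\tfrac13\,\varepsilon m\theta^2-\ell\\ &\ge\frac{j\ell^2}{3m}\Big(\frac{27}{16}-2w\Big)-\ell .\end{aligned}$$

If $w\le27/32$, sum over $j$ and use $\sum_jj\ge N^2/2$. This yields $w\ge\frac16\big(\frac{27}{16}-2w\big)-m/t$. So whether or not $w\le27/32$,

$$w\ge\frac{27}{128}-o(1). \tag{16}$$

(iii) *An upper bound on $w$.* Let

$$T=\big\lceil\tfrac94t+\sqrt m\,I\big\rceil .$$

This variable is $\mathcal F_t$-measurable, and $T\ge t$ by (13). For $n\ge t$, therefore, $T\wedge n$ is a closing rule, and

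$$\mathsf E[(T\wedge n)\Delta_{T\wedge n}]=\mathsf E[(T\wedge n)\Delta_t].$$

Apply (12) and let $n\to\infty$. Both $T$ and $\Delta_t$ are square integrable, so $2\,\mathsf E[T\Delta_t]\le\varepsilon\,\mathsf ET^2$.

We have $\mathsf EI=\mathsf E\Delta_t=0$, and rounding changes $T$ by less than 1. By (15),

$$\mathsf E[T\Delta_t]=\frac{wt^2}{\sqrt m}+O(t),\qquad\mathsf ET^2=\Big(\frac{81}{16}+w\Big)t^2+O(t).$$

Thus $32w\le81/16+w+o(1)$, that is, $w\le81/496+o(1)$. Since $81/496<1/6<27/128$, this contradicts (16). The bound on $\lambda$ follows.

(iv) *The surplus.* If $\rho(m,k)\le1$, then (5) gives $m-k\ge k/(16\sqrt m)$. Suppose that $m-k<\sqrt k/17$. Then $m<18k/17$, so $16\sqrt m<17\sqrt k$. This gives $m-k>\sqrt k/17$, a contradiction. ∎

PROOF OF THEOREM 6: Suppose that $\mathsf Ee_i^2\le K\,\mathsf ET$ for all $i$ and all closing rules. Fix $n$. For $i\le t\le n$, let $\pi_i(t)$ be the probability that the estimate of flow $i$ is nonzero at all times from $i$ to $t$. The slot limit gives $\sum_{i\le t}\pi_i(t)\le m$.

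Let $T_i$ be the first time $t\ge i$ with $\hat x_i(t)=0$, truncated at $n$. Then

$$\mathsf ET_i=i+d_i,\qquad d_i=\sum_{t=i}^{n-1}\pi_i(t),\qquad\sum_{i\le n}d_i\le mn .$$

The estimate $\hat x_i(T_i)$ has mean 1 and is nonzero with probability $\pi_i(n)$. By the Cauchy–Schwarz inequality and our supposition,

$$\pi_i(n)\ge\frac1{1+K(i+d_i)} .$$

Consider a range $2^r<i\le2^{r+1}\le n$ with $4^r\ge2mn$. At most $mn/2^r\le2^{r-1}$ of its indices have $d_i>i$. Each of the others has $\pi_i(n)\ge1/\big((1+2K)2^{r+1}\big)$. So the range contributes at least $1/(4+8K)$ to $\sum_i\pi_i(n)$.

The number of such ranges tends to infinity with $n$. This contradicts $\sum_i\pi_i(n)\le m$. ∎
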